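\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,braket,dsfont,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathds{1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{\bf Online learning of quantum states under structure:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online learning of quantum states, a learner predicts the acceptance probabilities of adversarially chosen measurements and is compared with the best single state. Bansal and Liu showed that, for convex $L$-Lipschitz losses and effects of Frobenius norm at most $B$, the minimax regret over $T$ rounds has order $L\sqrt{T\ln(1+B^2)}$. Their upper bound rests on the Ball--Carlen--Lieb uniform convexity theorem, and their lower bound is probabilistic.

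We give a short proof of both bounds that needs no matrix analysis beyond the spectral theorem. The learner runs matrix multiplicative weights with $e^x$ replaced by $\max\{e^x-1,0\}$, and its analysis consists of a scalar inequality and a telescoping sum. The adversary is deterministic, uses one fixed loss function, and is analyzed by Pythagoras' theorem. The two bounds match up to explicit constants for every dimension, horizon and $B$.
\end{abstract}

\section{Introduction}

Tomography asks for a classical description of an unknown quantum state, and its cost grows exponentially with the number of qubits. Shadow tomography~\cite{Aar18} asks only for the acceptance probabilities of given measurements, which is far cheaper. In the online model of~\cite{ACH18}, the measurements arrive one at a time from an adversary, and regret $O(L\sqrt{nT})$ is achievable on $n$ qubits.

Bansal and Liu~\cite{BL26} proved that the factor $n$ can be replaced by $\ln(1+B^2)$ when the effects have Frobenius norm at most $B$, and that this is optimal. Their learner is mirror descent with a squared Schatten norm whose exponent is tuned to $B$. Noncommutativity is handled by the theorem of Ball, Carlen and Lieb~\cite{BCL94}, a substantial result which enters as a black box. This leads to the following question:
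\begin{center}
\emph{Can the optimal regret for structured effects be derived from first principles?}
\end{center}

\subsection{Our directions and contributions}

We answer this question with a proof that invokes no result from the literature.

\emph{For the upper bound, it suffices to clip the exponential in multiplicative weights.}

Ordinary exponential weights pay $\ln d$ in dimension $d$, because a weight must grow from $1/d$ to $1$. The clipped weight $B^{-2}\max\{e^x-1,0\}$ grows from $0$ to $1$ over an interval of length $\ln(1+B^2)$, whatever the dimension. The price is an extra second-order term $B^{-2}\tr(E^2)$ for each effect $E$. The hypothesis says precisely that this term is at most $1$.

\emph{For the lower bound, it suffices that the Bloch ball is three-dimensional.}

The adversary measures a qubit along a direction orthogonal both to the learner's Bloch vector and to the sum of the earlier directions. The learner gains nothing, while the sum has length exactly $\sqrt m$ after $m$ rounds.

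\section{Technical results}

\subsection{Background: Online learning of quantum states}

Let $d=2^n$, and let $\D_d$ be the set of density operators on $\mathbb C^d$. In round $t=1,\dots,T$, the learner announces $\rho_t\in\D_d$. The adversary then reveals an effect $0\preceq E_t\preceq\id$ with $\norm{E_t}_F\le B$ and a convex $L$-Lipschitz function $\ell_t:\mathbb R\to\mathbb R$. The regret is
\[
R_T:=\sum_{t=1}^T\ell_t\bigl(\tr(E_t\rho_t)\bigr)-\min_{\rho\in\D_d}\sum_{t=1}^T\ell_t\bigl(\tr(E_t\rho)\bigr).
\]
The learner knows $n,T,L$ and $B$. The minimax regret $R_T^*$ is the infimum, over possibly randomized learners, of the worst-case expected regret.

\paragraph{Related works.}
Chen and Wang~\cite{CW20} obtained regret $O(LB\sqrt T)$ in this setting, and the optimal rate is due to~\cite{BL26}. For sparse gains in the classical experts problem, Kwon and Perchet~\cite{KP16} had obtained the analogous rate by $\ell_p$ mirror descent. Gong, Li, Wang and Zhang~\cite{GLWZ25} analyze other replacements for the matrix exponential, using the Golden--Thompson inequality and Laplace transforms.

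Each of our ingredients has precedents. The clipped update is the regularized leader for the shifted entropy $(x+\delta)\ln(x+\delta)$, which is familiar in the classical setting~\cite{BCNS12}; see also~\cite{HW01}. The closest matrix algorithm we know is the spectral hypentropy update of Ghai, Hazan and Singer~\cite{GHS20}, whose weight function is $\sinh$. Its analysis includes a rank-sensitive strong convexity estimate, proved through Hessians of trace functions and Fenchel duality. Our potential is a one-sided form of $e^x-1-x$, which removes the dimension from matrix tail bounds in~\cite{HKZ11,Min11}.

Summing a scalar inequality over two eigenbases is the standard proof of Klein's inequality. Lemma~\ref{lem:div} is proved in this way, and is a relative of the mean value trace inequalities of~\cite{MJCFT14,PMT16}. The orthogonal adversary was introduced for Euclidean balls by Abernethy, Bartlett, Rakhlin and Tewari~\cite{ABRT08}. We run one copy of it on each of a few qubits, which we embed in the full space as in~\cite{BL26}. Our contribution is to combine these ideas into a short and complete proof.

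\subsection{Our results}

\begin{theorem}[Tight minimax regret for bounded effects]\label{thm:main}
Let $n,T\ge1$ and $L,B>0$, and put $\Lambda:=\ln(1+\min\{B^2,d\})$. Then
\[
\frac L3\min\bigl\{T,\sqrt{T\Lambda}\bigr\}\;\le\;R_T^*\;\le\;L\min\bigl\{T,\sqrt{6T\Lambda}\bigr\}.
\]
The upper bound is achieved by a deterministic learner. For every randomized learner, the lower bound holds on some fixed sequence of effects, with $\ell_t(z)=L|1-z|$ in every round.
\end{theorem}

The proof occupies Sections~\ref{sec:div} and~\ref{sec:main}.

\begin{remark}
When $B^2\le d$ and $T\ge\ln(1+B^2)$, the theorem reads
\[
R_T^*=\Theta\bigl(L\sqrt{T\ln(1+B^2)}\bigr),
\]
which is~\cite[Theorem~2.1]{BL26}. The two minima are implicit in that statement and explicit in~\cite[Corollary~4.4]{BL26}. They are necessary, since $R_T\le LT$ and $\norm{E_t}_F^2\le d$ always hold. In place of our $\sqrt6$, the upper bound of~\cite{BL26} has the constant $2\sqrt e$ for $B>1$ and $\sqrt2$ for $B\le1$.
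\end{remark}

The lower bound of~\cite{BL26} has a further feature: its effects are diagonal and can be announced in advance. Theorem~\ref{thm:main} does not need this, but Appendix~\ref{app:diag} recovers it, together with the following consequence from~\cite{BL26}.

\begin{corollary}[Low-rank and sparse effects]\label{cor:rank}
Let $1\le r\le d$ be an integer. For effects of rank at most $r$, and also for effects with at most $r$ nonzero entries in the standard basis, the minimax regret is $\Theta\bigl(L\min\{T,\sqrt{T\ln(1+r)}\}\bigr)$.
\end{corollary}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & Proof in~\cite{BL26} & This proof\\
\midrule
Matrix tools & Ball--Carlen--Lieb, Schatten--H\"older, & Spectral theorem\\
 & gradients of trace functions & \\
Update & Bregman minimization over $\D_d$ & One scalar normalization\\
Upper bound & Exponent tuned in two regimes & One argument for all $B$\\
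Lower bound & Random labels, fourth moments, averaging & Pythagoras' theorem\\
\bottomrule
\end{tabular}
\caption{Comparison of the two proofs.}
\end{table}

\section{Preliminaries and notation}

\subsection{States, effects, and norms}

An effect $E$ satisfies $E^2\preceq\id$ and $\norm E_F^2=\tr(E^2)\le d$. Replacing $B^2$ by $\min\{B^2,d\}$ therefore leaves the game unchanged. From now on we assume $B^2\le d$, so that $\Lambda=\ln(1+B^2)$.

A real function acts on a Hermitian matrix through its eigenvalues. Let $X=\sum_i x_i\ket{e_i}\!\bra{e_i}$ and $Y=\sum_j y_j\ket{f_j}\!\bra{f_j}$ be spectral decompositions in orthonormal bases. For real functions $\alpha,\beta$ and matrices $M,N$, expanding the trace gives
\begin{equation}\label{eq:bases}
\tr\bigl(\alpha(X)M\beta(Y)N\bigr)=\sum_{i,j}\alpha(x_i)\beta(y_j)\bra{e_i}M\ket{f_j}\bra{f_j}N\ket{e_i}.
\end{equation}

\subsection{Divergence inequality}\label{sec:div}

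Define
\[
\delta:=B^{-2},\qquad \varphi(x):=\delta\max\{e^x-1,0\},\qquad F(x):=\int_0^x\varphi(u)\,du.
\]
The function $\varphi$ is continuous, nonnegative and nondecreasing. Directly from the definition,
\begin{equation}\label{eq:facts}
0\le\varphi'(x)\le\varphi(x)+\delta\ \ (x\ne0),\qquad
0\le F(x)\le x\varphi(x),\qquad
\varphi(x)\le1\iff x\le\Lambda .
\end{equation}

\begin{lemma}\label{lem:div}
For Hermitian matrices $X,Y,G$, put $P:=\varphi(X)$ and $Q:=\varphi(Y)$. Then
\[
\tr\bigl(G(P-Q)\bigr)\le\tr\bigl(F(X)-F(Y)-Q(X-Y)\bigr)+\tfrac12\tr\bigl(G^2(P+Q+\delta\id)\bigr).
\]
\end{lemma}

\begin{proof}
For real $x,y$, let $\Delta:=\varphi(x)-\varphi(y)$ and $w:=\varphi(x)+\varphi(y)+\delta$. By~\eqref{eq:facts} and monotonicity, $0\le\varphi'\le w$ between $x$ and $y$. Hence
\begin{align*}
F(x)-F(y)-\varphi(y)(x-y)&=\int_y^x\bigl(\varphi(u)-\varphi(y)\bigr)\,du\\
&\ge\int_y^x\bigl(\varphi(u)-\varphi(y)\bigr)\frac{\varphi'(u)}{w}\,du=\frac{\Delta^2}{2w}.
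\end{align*}
This includes the case $x<y$, where the integrand and the orientation both change sign. For $g,c\in\mathbb C$, expanding $|wg-\Delta c|^2\ge0$ and dividing by $2w$ now gives
\[
\operatorname{Re}(g\bar c)\,\Delta\le|c|^2\bigl(F(x)-F(y)-\varphi(y)(x-y)\bigr)+\tfrac12|g|^2w.
\]
Take $x=x_i$, $y=y_j$, $g=\bra{e_i}G\ket{f_j}$ and $c=\braket{e_i|f_j}$, and sum over $i,j$. By~\eqref{eq:bases}, with $(M,N)$ equal to $(G,\id)$, $(\id,\id)$ and $(G,G)$ respectively, the three sums are the three terms in the statement.
\end{proof}

\section{Tight minimax regret for bounded effects}\label{sec:main}

\subsection{Upper bound by clipped multiplicative weights}

\begin{algorithm}[H]
\caption{Clipped multiplicative weights for learning quantum states}\label{alg}
\begin{algorithmic}[1]
\State Set $\eta:=\sqrt{2\Lambda/(3T)}$ and $S_0:=0$.
\For{$t=1,\dots,T$}
\State Choose $\lambda_t\in\mathbb R$ so that $X_t:=\lambda_t\id-S_{t-1}$ satisfies $\tr\varphi(X_t)=1$.
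\State Play $\rho_t:=\varphi(X_t)$, and receive $E_t$ and $\ell_t$.
\State Take a subgradient $\gamma_t\in[-L,L]$ of $\ell_t$ at $\tr(E_t\rho_t)$.
\State Set $G_t:=(\eta\gamma_t/L)E_t$ and $S_t:=S_{t-1}+G_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The number $\lambda_t$ exists because $\tr\varphi(\lambda\id-S_{t-1})$ goes continuously from $0$ to $\infty$ as $\lambda$ increases. Since $\varphi\ge0$, each $\rho_t$ is a state. Define $\lambda_{T+1}$, $X_{T+1}$ and $\rho_{T+1}$ by the same rule.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $V_t:=\tr F(X_t)-\lambda_t$. We apply Lemma~\ref{lem:div} to $(X,Y,G)=(X_t,X_{t+1},G_t)$. Since $X_t-X_{t+1}=(\lambda_t-\lambda_{t+1})\id+G_t$, we have
\[
\tr\bigl(\rho_{t+1}(X_t-X_{t+1})\bigr)=\lambda_t-\lambda_{t+1}+\tr(G_t\rho_{t+1}).
\]
Since $E_t^2\preceq\id$ and $\delta\tr(E_t^2)\le1$, we also have
\[
\tr\bigl(G_t^2(\rho_t+\rho_{t+1}+\delta\id)\bigr)\le3\eta^2.
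\]
The term $\tr(G_t\rho_{t+1})$ cancels from the two sides of the lemma, leaving
\begin{equation}\label{eq:step}
\tr(G_t\rho_t)\le V_t-V_{t+1}+\tfrac32\eta^2 .
\end{equation}

The two endpoints are bounded by~\eqref{eq:facts}. At the start, $X_1=\lambda_1\id$, so $V_1\le\tr(X_1\rho_1)-\lambda_1=0$. At the end, $\varphi(X_{T+1})\preceq\id$ forces $X_{T+1}\preceq\Lambda\id$. Thus every $\rho\in\D_d$ satisfies
\[
-V_{T+1}\le\lambda_{T+1}=\tr(X_{T+1}\rho)+\tr(S_T\rho)\le\Lambda+\sum_{t=1}^T\tr(G_t\rho).
\]
Let $\rho$ be the best state in hindsight. Using convexity of the losses and then summing~\eqref{eq:step}, we get
\[
R_T\le\frac L\eta\sum_{t=1}^T\tr\bigl(G_t(\rho_t-\rho)\bigr)\le\frac L\eta\Bigl(\Lambda+\frac32\eta^2T\Bigr)=L\sqrt{6T\Lambda}.
\]
Finally, $R_T\le LT$ because all predictions lie in $[0,1]$.
\end{proof}

\subsection{Lower bound by orthogonal measurements}\label{sec:lower}

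The adversary uses $k$ qubits and scales its effects by $a$, where
\[
a:=\min\{1,B\},\qquad K:=\max\{1,\lceil\log_2B^2\rceil\},\qquad k:=\min\{K,T\}\le n.
\]
These parameters satisfy
\begin{equation}\label{eq:param}
a^22^{k-1}\le B^2,\qquad a^2k\ge\tfrac89\min\{T,\Lambda\}.
\end{equation}
Indeed, if $B\le1$, then $k=1$ and $a^2=B^2\ge\Lambda$. If $B>1$, then $a=1$ and $2^{K-1}<B^2\le2^K$, so $\Lambda\le K\ln3\le9K/8$.

Let $\Pi$ project the last $n-k$ qubits onto $\ket{0^{n-k}}$ and act as the identity on the first $k$. Let $\vec\sigma$ be the triple of Pauli matrices. For $j\le k$ and $v\in\mathbb R^3$, let $\sigma_j(v)$ be the product of $\Pi$ with $v\cdot\vec\sigma$ acting on qubit $j$. When $v$ is a unit vector,
\[
E(j,v):=\frac a2\bigl(\Pi+\sigma_j(v)\bigr)
\]
is $a$ times a projector of rank $2^{k-1}$. By~\eqref{eq:param}, it is an effect of Frobenius norm at most $B$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
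Fix a learner, and use in every round the loss $L|1-z|$, which equals $L(1-z)$ on $[0,1]$. We construct the effects recursively. Once $E_1,\dots,E_{t-1}$ are fixed, so is the learner's mean state $\bar\rho_t:=\mathbb E\rho_t$.

Visit the qubits $1,\dots,k$ cyclically, and keep for each a vector $s_j\in\mathbb R^3$, initially zero. Suppose round $t$ visits qubit $j$. Two real linear forms on $\mathbb R^3$ have a common nonzero root, so there is a unit vector $v_t$ with
\[
\tr\bigl(\sigma_j(v_t)\bar\rho_t\bigr)=0\qquad\text{and}\qquad v_t\cdot s_j=0.
\]
Set $E_t:=E(j,v_t)$ and add $v_t$ to $s_j$.

The first condition gives $\mathbb E\tr(E_t\rho_t)\le a/2$. By the second, each visit raises $\norm{s_j}^2$ by exactly $1$. At the end of the game, therefore, $\norm{s_j}^2\ge\lfloor T/k\rfloor\ge T/(2k)$.

Let $\rho$ be the product state whose qubit $j\le k$ has Bloch vector $\hat s_j:=s_j/\norm{s_j}$, computed from the final $s_j$, and whose other qubits are in state $\ket0$. In a round that visits qubit $j$, we have $\tr(E_t\rho)=\frac a2(1+v_t\cdot\hat s_j)$. The vectors $v_t$ of these rounds sum to $s_j$. Hence, by~\eqref{eq:param},
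\[
\mathbb E R_T\ge\frac{La}2\sum_{j=1}^k\norm{s_j}\ge L\sqrt{\frac{a^2kT}8}\ge\frac L3\min\bigl\{T,\sqrt{T\Lambda}\bigr\}.\qedhere
\]
\end{proof}

\section{AI Disclosure}

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\appendix

\section{Lower bound on the regret for diagonal effects}\label{app:diag}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the lower bound holds, with $1/9$ in place of $1/3$, for absolute losses and diagonal effects announced in advance. The argument is a quadratic potential calculation of a standard kind.

Keep the notation and the cyclic schedule of Section~\ref{sec:lower}, but always take $v_t=(0,0,1)$. Each effect is then diagonal with $2^{k-1}$ nonzero entries. The adversary chooses only a sign $\varepsilon_t$ and uses the loss
\[
\ell_t(z):=L\bigl|z-\tfrac a2(1+\varepsilon_t)\bigr|.
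\]
Every prediction has the form $\frac a2(1+p)$ with $|p|\le1$, and it costs $\frac{La}2(1-\varepsilon_tp)$. Let $p_t$ correspond to the learner's mean state $\bar\rho_t$. A basis state can realize $p=1$ or $p=-1$ separately for each qubit. Writing $I_j$ for the set of rounds that visit qubit $j$, we obtain
\[
\mathbb ER_T\ge\frac{La}2\sum_{j=1}^kW_j,\qquad
W_j:=\Bigl|\sum_{t\in I_j}\varepsilon_t\Bigr|-\sum_{t\in I_j}\varepsilon_tp_t .
\]

Let $m:=\lfloor\sqrt{T/k}\rfloor\ge1$, so that $|I_j|\ge m^2$. Fix $j$, and let $s$ be the running sum of the signs in $I_j$. As long as $|s|<m$, choose $\varepsilon_t$ so that
\[
\varepsilon_tp_t\le\frac{\varepsilon_ts}m=\frac{(s+\varepsilon_t)^2-s^2-1}{2m}.
\]
This phase ends after $\tau$ visits, with $|s|=m$ or with $\tau=|I_j|\ge m^2$. In both cases $|s|\le m$, and the running value of $W_j$ is at least
\[
|s|-\frac{s^2-\tau}{2m}\ge\frac{|s|}2+\frac\tau{2m}\ge\frac m2 .
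\]
In any remaining visits take $\varepsilon_t=\operatorname{sign}(s)$, which cannot decrease $W_j$. Since $m\ge\frac12\sqrt{T/k}$, it follows from~\eqref{eq:param} that
\[
\mathbb ER_T\ge\frac{Lakm}4\ge\frac L8\sqrt{a^2kT}\ge\frac L9\min\bigl\{T,\sqrt{T\Lambda}\bigr\}.
\]

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The eigenvalues and the entries of an effect have modulus at most $1$. Either restriction therefore gives $\norm E_F^2\le r$, and Theorem~\ref{thm:main} supplies the upper bound. For the lower bound, take $B^2=r$ above. The effects are diagonal with $2^{k-1}\le r$ nonzero entries, so they satisfy both restrictions.
\end{proof}

\end{document}
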